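# The Sparsest Cut Determines the High-Probability Regret of Distributed Bandits over Erdős–Rényi Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ agents with heterogeneous rewards who play a $K$-armed bandit for $T$ rounds. They communicate over a base graph whose edges are active independently with probability $p$ in each round. Liu, Qiu, Yang and Xu (2025) bound the global regret, with probability $1-O(NK/T)$, by the centralized regret plus a network term $O\big(\frac{N^2\log T}{p\lambda}+\frac{KN^2\log T}{p}\big)$, where $\lambda$ is the algebraic connectivity. We determine how far this term can be lowered. On every connected base graph, at confidence $1-1/T$, the optimal network coefficient of $\log T$ is $\Theta(1/(\alpha\sigma))$. Here $\alpha=\log\frac1{1-p}\ge p$, and $\sigma\ge\lambda$ is the value of the sparsest cut. We prove a lower bound for all algorithms and match it with an algorithm that knows neither the graph nor $p$. When the network term dominates, the bounds have the same leading constant for each agent's individual regret, and also for the global regret as $K\to\infty$. The main tool is an entropy potential for all-to-all flooding, obtained by matrix scaling.

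## 1 Introduction

In a heterogeneous multi-agent bandit, each agent sees its own rewards but is judged by the average reward over all agents. No agent can find the best arm alone, so an interruption of communication causes regret.

Liu et al. (2025) study this problem when each edge of a connected base graph is active with probability $p$ in each round. For their Gossip Successive Elimination (GSE) algorithm they state the bound

$$
O\Big(\sum_{k:\Delta_k>0}\frac{\log T}{\Delta_k}+\frac{N^2\log T}{p\lambda}+\frac{KN^2\log (NT)}{p}\Big). \tag{1}
$$

They show that the first term is necessary and leave a lower bound for the network terms open.

The analysis behind (1) takes place on an event of probability $1-3NK/T$. A guarantee at this confidence must cover outages whose length is proportional to $\log T$. The longest such outage occurs at a minimum cut, but a minimum cut may hide only one agent, whose rewards barely affect the average. This leads to our question: *for a given base graph and link probability, what is the smallest possible coefficient of $\log T$ in a high-probability regret bound?*

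**Contribution.** The answer is governed by the sparsest cut $\sigma$ for global regret, and by a rooted version $\sigma_i$ for the regret of agent $i$. The coefficients of $\log T$ in the network term are as follows.

| | Lower bound, any algorithm | Upper bound, up to a factor $1+8\varepsilon$ |
|---|---|---|
| Agent $i$ | $\dfrac{1-1/K}{\alpha\sigma_i}$ | $\dfrac{1-1/K}{\alpha\sigma_i}$ |
| Global | $\dfrac{\max\{1-1/K,\ 2-2/\lfloor\sqrt K\rfloor\}}{\alpha\sigma}$ | $\dfrac{2-2/K}{\alpha\sigma}$ |

One algorithm attains all the upper bounds at once, while keeping the centralized term of optimal order for each fixed $\varepsilon$. Thus the coefficient $N^2/(p\lambda)+KN^2/p$ in (1) can be replaced by $2/(p\lambda)$, and the constant $2$ cannot be reduced in general. The same coefficients are attained with messages of $O(K)$ numbers, the size used by GSE.

The rest of our network term does not depend on $T$, $K$ or the gaps. With unrestricted messages, it is optimal up to $O(\log^2N)$ on complete graphs, bounded-degree expanders, grids and cycles.

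## 2 Related Works

**Distributed multi-agent bandits.** Zhu et al. (2021) study heterogeneous rewards on a fixed graph. Zhang et al. (2025) and Hu et al. (2026) give near-optimal guarantees for federated bandits over communication graphs, and Qiu et al. (2026) treat adversarial losses. Random graphs are considered by Xu and Klabjan (2023) and Liu et al. (2025). Madhushani et al. (2021) study link failures with homogeneous rewards. Xu and Klabjan (2025) show that disconnected graphs force linear regret. Our lower bound is a quantitative form of that obstruction, applied to a temporary disconnection.

Li and Song (2021) and Peng (2026) flood local statistics through the network, as we do. Peng's high-probability bound for non-stationary rewards charges all $N$ agents for a full flooding time. In our model that charge is at least of order $N\log T/(\alpha\cdot\text{mincut})$, which is too large by a factor of order $N$ on bounded-degree expanders.

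**Large deviations on unreliable networks.** Bajović et al. (2013) show that a minimum cut gives the exact large-deviation rate of consensus under independent link failures. Ling and Scarlett (2023) obtain max-flow error exponents for a single source and destination. Regret also depends on how many agents lie on each side of a cut, which is why the sparsest cut appears here.

**Tools.** We use phased elimination (Even-Dar et al., 2006; Auer and Ortner, 2010), the sparsemax map (Martins and Astudillo, 2016), and greedy rounding as in the chairman assignment problem (Tijdeman, 1980). Lemma A.2 combines matrix scaling (Sinkhorn and Knopp, 1967) with min-wise hashing (Broder, 1997). We are not aware of an earlier use of this combination for flooding.

## 3 Setting and Notations

**General Notations.** Logarithms are natural unless a base is shown, and $C$ denotes a universal constant. The base graph $\mathcal G=([N],\mathcal E)$ is simple and connected, with $N\ge2$ and maximum degree $d$. Let $\partial S$ be the set of edges leaving $S$, and define

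$$
\sigma=\min_{\emptyset\ne S\subsetneq[N]}\frac{N|\partial S|}{|S|(N-|S|)},\qquad
\sigma_i=\min_{i\in S\subsetneq[N]}\frac{N|\partial S|}{N-|S|}.
$$

The first ratio is the Rayleigh quotient of the Laplacian at $\mathbf 1_S-\frac{|S|}N\mathbf 1$. Hence $\sigma\ge\lambda$, the second smallest Laplacian eigenvalue.

**Multi-Agent Multi-armed Bandit.** There are $K\ge2$ arms. A pull of arm $k$ by agent $i$ gives an independent reward from a fixed distribution on $[0,1]$ with mean $\mu_{i,k}$. Let $\mu_k=\frac1N\sum_i\mu_{i,k}$, let $k^*$ maximize $\mu_k$, and put $\Delta_k=\mu_{k^*}-\mu_k$. We assume that some gap is positive, write $\Delta_{\min}$ for the smallest positive gap, and set

$$
H=\sum_{k\in[K]}\frac1{\max\{\Delta_k,\Delta_{\min}\}}.
$$

If the best arm is unique, then $H\le2\sum_{k:\Delta_k>0}1/\Delta_k$.

In round $t$, each agent $i$ pulls an arm $A_i(t)$ and observes its reward. The agents then exchange messages simultaneously over the active edges $\mathcal E_t$. Each agent sees which of its edges are active.

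**Assumption 3.1 (Erdős–Rényi links).** Each edge of $\mathcal E$ belongs to $\mathcal E_t$ with probability $p\in(0,1]$, independently across edges and rounds and independently of the rewards.

This assumption is in force throughout. We put $\alpha=\log\frac1{1-p}$, with $1/\alpha=0$ when $p=1$. The individual and global regrets are the random variables

$$
\mathrm{Reg}_{i,T}=\sum_{t\le T}\Delta_{A_i(t)},\qquad \mathrm{Reg}_T=\sum_i\mathrm{Reg}_{i,T}.
$$

The best bound on a random variable $X$ at confidence $1-\delta$ is $Q_\delta(X)=\min\{r:\Pr(X>r)\le\delta\}$.

## 4 Algorithm: Quorum Successive Elimination

Quorum Successive Elimination (QSE) ends a phase of accuracy $\gamma$ as soon as all but a $\gamma$ fraction of the agents have reported. An agent that has to wait hedges against the reports it lacks.

The inputs are $N,K,T$, the agent's identifier, $\delta\in(0,1)$ and $\varepsilon\in(0,1/8]$. For $m\ge1$, set

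$$
L=\log\frac{4KT}\delta,\qquad \gamma_m=2^{-m},\qquad n_m=\Big\lceil\frac2{\varepsilon^2}\Big(\frac{4^mL}N+m+1\Big)\Big\rceil .
$$

Agent $i$ has a phase $m$ and an active set $\mathcal S_i$, which is fixed during the phase. Its *report* consists of its identifier, $\mathcal S_i$, and the averages $\hat\mu^m_{i,k}$ of $n_m$ fresh pulls of each $k\in\mathcal S_i$. On entering a phase, an agent discards its stored reports and restarts sampling.

Let $J_i$ be the set of agents whose current-phase reports agent $i$ stores. Define

$$
u_i=1-\frac{|J_i|}N,\qquad \mathcal C_i=\bigcap_{j\in J_i}\mathcal S_j,\qquad z_{i,k}=\frac1N\sum_{j\in J_i}\hat\mu^m_{j,k}\quad(k\in\mathcal C_i),
$$

where the sets $\mathcal S_j$ are those in the reports. If $\mathcal C_i$ is empty, we replace it by $\{1\}$ and read missing averages as zero. This never happens on the event of Lemma 5.1.

The *waiting distribution* is supported on $\mathcal C_i$ and is given by

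$$
\psi_{i,k}=(z_{i,k}-c)_+/u_i, \tag{2}
$$

with $c$ chosen so that the entries sum to one.

> **Algorithm 1: QSE for agent $i$**
>
> Start in phase $1$ with $\mathcal S_i=[K]$ and a zero credit vector in $\mathbb R^K$. In each round:
>
> 1. **Pull.** If sampling is unfinished, make the next of the $n_m|\mathcal S_i|$ sampling pulls, and store your own report after the last one. Otherwise *wait*: add $\psi_i$ to the credits, pull an arm of largest credit, and subtract $1$ from its credit.
> 2. **Send** the phase, the active set and all stored reports over each active edge.
> 3. **Receive.** If some sender has a higher phase, enter the highest phase received and adopt the active set of a sender in that phase. Store all received reports of the current phase.
> 4. **Eliminate.** If the current phase is $m$ and $u_i\le\gamma_m$, enter phase $m+1$ with active set $\{k\in\mathcal C_i: z_{i,k}\ge\max_{k'\in\mathcal C_i}z_{i,k'}-2\gamma_m\}$.

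By step 4, an agent in phase $m$ starts every round with $u_i>\gamma_m$, so (2) is well defined.

A message of QSE contains $O(NK)$ numbers. The variant **Short-QSE** sends $O(K)$ numbers. Over each active edge it sends the phase, the active set, and one stored report that it has not yet sent over that edge, if there is one.

## 5 Regret Analyses

Proofs for this section are in Appendix B.

### 5.1 Upper Bound

The first lemma shows that the cost of waiting is proportional to the fraction of missing reports.

**Lemma 5.1.** There is an event $E$, depending only on the rewards, with $\Pr(E)\ge1-\delta$. On $E$, the following hold for both algorithms and every link sequence.

(a) Every phase-$m$ active set contains $k^*$, and all its arms satisfy $\Delta_k\le8\gamma_m$.

(b) Whenever agent $i$ waits, $\sum_k\psi_{i,k}\Delta_k\le(1+4\varepsilon)(1-1/K)u_i$.

The second lemma charges the regret to weights on edges. Active edges can carry only a bounded amount of this weight, so large regret requires many link failures.

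**Lemma 5.2.** For either algorithm there are weights $y_e(t)\in[0,1]$, determined by the history before round $t$, with the following properties.

(a) For QSE, every sequence of matchings $M_t\subseteq\mathcal E_t$ satisfies

$$
\sum_{t\le T}\sum_{e\in M_t}y_e(t)\le B:=\frac{18}\varepsilon N(\log_2N)(\log_2N+6).
$$

For Short-QSE, $\sum_{t\le T}\sum_{e\in\mathcal E_t}y_e(t)\le B':=(2N+1)|\mathcal E|(\log_2N+6)$.

(b) Let $Y=\sum_{t\le T}\sum_{e\in\mathcal E}y_e(t)$ and $\beta=\frac{1+4\varepsilon}{1-\varepsilon}(1-\frac1K)$. On $E$, for all $i$,

$$
\mathrm{Reg}_{i,T}\le\frac C{\varepsilon^3}\Big(\frac{HL}N+K\Big)+\frac{\beta Y}{\sigma_i},\qquad
\mathrm{Reg}_T\le\frac C{\varepsilon^3}(HL+NK)+\frac{2\beta Y}\sigma .
$$

**Theorem 5.3.** For $x>0$, let

$$
\Lambda(x)=(1+8\varepsilon)\Big(1-\frac1K\Big)\frac x\alpha+\Lambda_0,\qquad
\Lambda_0=\frac C{\varepsilon^2}N\log^2(2N)\Big(d+\frac1p\Big).
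$$

With probability at least $1-\delta-e^{-x}$, QSE satisfies, for all $i$,

$$
\mathrm{Reg}_{i,T}\le\frac C{\varepsilon^3}\Big(\frac{HL}N+K\Big)+\frac{\Lambda(x)}{\sigma_i},\qquad
\mathrm{Reg}_T\le\frac C{\varepsilon^3}(HL+NK)+\frac{2\Lambda(x)}\sigma .
$$

The same holds for Short-QSE with $\Lambda_0=C\log(1/\varepsilon)\,N|\mathcal E|\log(2N)/p$.

In expectation, the network term has no factor $\log T$.

**Corollary 5.4.** With $\varepsilon=1/8$ and $\delta=1/(NT)$, QSE satisfies

$$
\mathbb E\,\mathrm{Reg}_T=O\Big(H\log(KNT)+NK+\frac{N\log^2(2N)}\sigma\Big(d+\frac1p\Big)\Big).
$$

### 5.2 Lower Bound

The lower bounds allow shared randomness, messages of any size, and knowledge of $\mathcal G$, $p$ and $T$. They need no consistency assumption.

**Definition 5.5 (Cut instance).** Fix $\emptyset\ne S\subsetneq[N]$ and positive integers $a,b$ with $2\le ab\le K$. Label $ab$ of the arms by the pairs $(k_1,k_2)\in[a]\times[b]$, and give all other arms the label $(0,0)$. Choose $(k_1^\circ,k_2^\circ)\in[a]\times[b]$. Agents in $S$ receive the deterministic reward $\mathbb I\{k_1=k_1^\circ\}$, and agents outside $S$ receive $\mathbb I\{k_2=k_2^\circ\}$.

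Each side of the cut can therefore learn only one coordinate of the unique best arm. All positive gaps are at least $1/N$, so $H\le KN$.

**Theorem 5.6.** Let $p<1$, $2\le ab\le K$ and $0<\delta<1/(ab)$. Put $x=\log\frac1{ab\delta}$ and let $T\ge1+x/\alpha$. For every algorithm:

(a) For each agent $i$, some cut instance has $Q_\delta(\mathrm{Reg}_{i,T})\ge\big(1-\frac1b\big)\frac x{\alpha\sigma_i}$.

(b) Some cut instance has $Q_\delta(\mathrm{Reg}_T)\ge\big(2-\frac1a-\frac1b\big)\frac x{\alpha\sigma}$. If $a=1$, its positive gaps can all be taken to be at least $1/2$.

A standard path-counting argument gives a further bound that does not depend on the confidence.

**Proposition 5.7.** Suppose two sets, each of at least $N/4$ agents, are at distance $D\ge1$. Let $\tau=\lceil D/(6dp)\rceil\le T$. For every algorithm, some instance whose positive gaps are at least $1/4$ has $\Pr(\mathrm{Reg}_T\ge N\tau/128)\ge1/128$.

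We can now answer the question of Section 1. For $h\ge4K$, define the optimal coefficient

$$
\kappa=\inf_{\text{algorithms}}\ \limsup_{T\to\infty}\ \sup_{\text{instances with }H\le h}\frac{Q_{1/T}(\mathrm{Reg}_T)}{\log T},
$$

and define $\kappa_i$ in the same way from $\mathrm{Reg}_{i,T}$.

**Corollary 5.8.** For every connected $\mathcal G$, $K\ge2$ and $p<1$, with universal constants,

$$
\kappa=\Theta\Big(h+\frac1{\alpha\sigma}\Big).
$$

If also $h\ge KN$, then $\lim_{p\to0}p\kappa_i=(1-1/K)/\sigma_i$ for every $i$, and

$$
\max\Big\{1-\frac1K,\ 2-\frac2{\lfloor\sqrt K\rfloor}\Big\}\le\liminf_{p\to0}p\sigma\kappa\le\limsup_{p\to0}p\sigma\kappa\le2-\frac2K .
$$

**Corollary 5.9.** Let $p\le1/2$ and $\delta<1/128$, and let $F_0,F_1$ be as in the table below. QSE achieves

$$
Q_\delta(\mathrm{Reg}_T)=O\big(H\log(KT/\delta)+NK+F_0\log^2(2N)+F_1\log(1/\delta)\big).
$$

For large enough $T$, every algorithm has $Q_\delta(\mathrm{Reg}_T)=\Omega(F_0+F_1\log(1/\delta))$ on some instance with $H\le4K$.

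| Base graph | $F_0$ | $F_1$ | Network term stated for GSE |
|---|---|---|---|
| Complete | $N+1/p$ | $1/(Np)$ | $KN\log T/p$ |
| Bounded-degree expander | $N/p$ | $1/p$ | $KN^2\log T/p$ |
| $\sqrt N\times\sqrt N$ grid | $N^{3/2}/p$ | $\sqrt N/p$ | $N^2(K+N)\log T/p$ |
| Cycle | $N^2/p$ | $N/p$ | $N^2(K+N^2)\log T/p$ |

The cycle row confirms the $N^2/p$ cost that Liu et al. (2025) predicted informally.

**Remark 5.10 (Comparison of regret bounds).** On complete graphs and hypercubes, $\sigma=\lambda$. Hence $2/(p\lambda)$ is the best network coefficient of its form that is valid for all graphs, $K$ and $p$. On a bounded-degree expander, $\sigma$ and all the $\sigma_i$ are of constant order, so the global coefficient has the same order as that of a single agent. Any analysis that adds up individual high-probability bounds must lose a factor of order $N$ there.

**Remark 5.11 (Regret and communication).** By Corollary 5.8, regret of centralized order is attainable at confidence $1-1/T$, as $T\to\infty$, if and only if $\alpha=\Omega(1/(h\sigma))$. Raising $p$ beyond this threshold improves $\kappa$ by at most a constant factor.

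## 6 Conclusion and Future Work

The sparsest cut determines the price of confidence in heterogeneous bandits over Erdős–Rényi networks. Three questions remain open.

- For fixed $K$, our two constants for global regret differ by a factor that is at most $2$ and is $1+O(K^{-1/2})$.
- The sharp network constant costs a factor $\varepsilon^{-3}$ in the centralized term, so we do not identify the exact constant when the two terms are comparable.
- We do not claim that $\Lambda_0$ is optimal on every graph, or with short messages.

## A Auxiliary results

We draw the $n_m$ sampling rewards for every triple $(j,k,m)$ in advance. Then $\hat\mu^m_{j,k}$ is defined whether or not those pulls are made.

**Lemma A.1.** With probability at least $1-\delta$, for all $m\le T$, $k\in[K]$ and $J\subseteq[N]$,

$$
\Big|\frac1N\sum_{j\in J}(\hat\mu^m_{j,k}-\mu_{j,k})\Big|\le\varepsilon\max\Big\{1-\frac{|J|}N,\ \gamma_m\Big\}.
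$$

*Proof.* Fix $m$ and $k$. Write $\gamma=\gamma_m$ and $\xi(U)=\frac1N\sum_{j\in U}(\hat\mu^m_{j,k}-\mu_{j,k})$. Hoeffding's inequality gives

$$
\Pr\Big(\xi(U)^2>\frac{|U|s}{2n_mN^2}\Big)\le2e^{-s}.
$$

Apply this to $U=[N]$ with $s=L$, and to every $U$ with $s=L+|U|\log(1/\gamma)+\gamma N$. The total failure probability is at most

$$
2e^{-L}\big(1+e^{-\gamma N}(1+\gamma)^N\big)\le\frac{\delta}{KT}.
$$

Outside the failure event, $|\xi([N])|\le\varepsilon\gamma/2$. Moreover, with $\bar u=\max\{|U|/N,\gamma\}$,

$$
\xi(U)^2\le\frac{L/N+\bar u^2(m+1)}{2n_m}\le\frac{\varepsilon^2\bar u^2}4 .
$$

Now use $\xi(J)=\xi([N])-\xi([N]\setminus J)$ and take a union bound over $m$ and $k$. ∎

*Flooding from round $t_1$* is the process defined by $R_v(t_1)=\{v\}$ and

$$
R_v(t+1)=R_v(t)\cup\bigcup_{w:\,vw\in\mathcal E_t}R_w(t).
$$

The next lemma assigns each agent a random label among the agents it has heard from. Each label is used once on average, and a potential pays for disagreements across active edges. We write $\Pr'$ and $\mathbb E'$ for auxiliary randomness used only in the analysis.

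**Lemma A.2 (Entropy potential).** Fix any link sequence. For each $t\ge t_1$ there are a number $\Phi(t)\in[0,N\log_2N]$ and a distribution of labels $(\ell_v)_{v\in[N]}$, both determined by the sets $R_v(t)$, such that:

(a) $\ell_v\in R_v(t)$ for every $v$, and $\sum_v\Pr'(\ell_v=j)=1$ for every $j$.

(b) For every matching $M\subseteq\mathcal E_t$, $\ \sum_{vw\in M}\Pr'(\ell_v\ne\ell_w)\le\Phi(t+1)-\Phi(t)$.

*Proof.* Write $R_v=R_v(t)$. Call a doubly stochastic matrix $P$ *feasible at time $t$* if $P_{vj}=0$ whenever $j\notin R_v$. Let $P$ be the feasible matrix that maximizes $-\sum_{v,j}P_{vj}\log_2P_{vj}$, and let $\Phi(t)$ be the maximum. Each row has entropy in $[0,\log_2N]$, which gives the range of $\Phi$.

Let $W_s=I-\frac1N\mathrm{Lap}([N],\mathcal E_s)$ be the gossip matrix of Liu et al. (2025). It is doubly stochastic, and it is positive exactly on the diagonal and on the active edges. Hence $\Pi=W_{t-1}\cdots W_{t_1}$, read as $I$ if $t=t_1$, is feasible and has $\Pi_{vj}>0$ for all $j\in R_v$.

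It follows that $P_{vj}>0$ for all $j\in R_v$. Otherwise, replacing $P$ by $(1-\eta)P+\eta\Pi$ for small $\eta$ would gain entropy of order $\eta\log(1/\eta)$ on a zero entry and lose only $O(\eta)$ elsewhere.

The Lagrange conditions for the row and column constraints therefore give $P_{vj}=f_vg_j$ for $j\in R_v$, with all factors positive. Writing $g(R)=\sum_{j\in R}g_j$, we have $P_{vj}=g_j/g(R_v)$.

Give each $j$ an independent exponential clock of rate $g_j$, and let $\ell_v$ be the element of $R_v$ whose clock rings first. Then $\Pr'(\ell_v=j)=P_{vj}$, which proves (a).

The labels of $v$ and $w$ differ exactly when the first clock in $R_v\cup R_w$ lies outside $R_v\cap R_w$. Thus

$$
{\Pr}'(\ell_v\ne\ell_w)=\frac{g(R_v\triangle R_w)}{g(R_v\cup R_w)}\le\sum_{j\in R_v\setminus R_w}P_{vj}+\sum_{j\in R_w\setminus R_v}P_{wj}. \tag{3}
$$

For each $vw\in M$, replace rows $v$ and $w$ of $P$ by their average. The result is feasible at time $t+1$. In a column $j\in R_v\triangle R_w$, the pair of entries $(s,0)$ becomes $(s/2,s/2)$, which gains exactly $s$ bits. In every other column the gain is nonnegative by concavity. The gain from the edge $vw$ is therefore at least the right side of (3), which proves (b). ∎

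**Lemma A.3.** Let $y_e(t)\in[0,1]$ be determined by the history before round $t$, and let $Y=\sum_{t\le T}\sum_ey_e(t)$. Suppose that $\sum_t\sum_{e\in M_t}y_e(t)\le B$ always holds for all matchings $M_t\subseteq\mathcal E_t$. Then, with probability at least $1-e^{-x}$,

$$
Y\le\frac{x+B\log(1/\varepsilon)}{(1-\varepsilon)\alpha}+2dB .
$$

If the hypothesis holds with $\mathcal E_t$ in place of $M_t$, then $2dB$ can be replaced by $B$.

*Proof.* In round $t$, start with $M_t=\emptyset$ and scan the edges in order of decreasing weight. *Skip* an edge if it meets an edge already in $M_t$. Otherwise *probe* it, and add it to $M_t$ if it is active.

Every skipped edge meets a matched edge of at least its own weight, and a matched edge meets at most $2(d-1)$ other edges. So the total skipped weight is at most $2(d-1)B$.

Let $Y'$ be the total probed weight. If $p=1$, then $Y'\le B$ and we are done. Otherwise put $\theta=(1-\varepsilon)\alpha$ and $\theta'=\theta+\log(1/\varepsilon)$. Given everything revealed before a probe, its weight $y$ is fixed and its outcome $Z$ is Bernoulli($p$). By Jensen's inequality and $(1-p)^\varepsilon\le1-\varepsilon p$,

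$$
\mathbb E\,e^{y(\theta-\theta'Z)}\le\big((1-p)e^\theta+pe^{\theta-\theta'}\big)^y=\big((1-p)^\varepsilon+\varepsilon p\big)^y\le1 .
$$

The product of these factors over all probes thus has expectation at most one. Since the sum of $yZ$ over all probes is at most $B$, we get $\mathbb E\,e^{\theta Y'-\theta'B}\le1$. By Markov's inequality, with probability at least $1-e^{-x}$,

$$
Y'\le\frac{x+B\log(1/\varepsilon)}\theta+B.
$$

Adding the skipped weight proves the first claim. For the second, probe every edge. ∎

## B Omitted details in Section 5

### Proof of Lemma 5.1

Let $E$ be the event of Lemma A.1. The highest phase grows by at most one per round, so only reports of phases $m\le T$ are used.

On $E$, for an agent $i$ in phase $m$ and an arm $k$ present in all its stored reports,

$$
|\mu_k-z_{i,k}-o_k|\le\varepsilon\max\{u_i,\gamma_m\},\qquad\text{where } o_k=\frac1N\sum_{j\notin J_i}\mu_{j,k}\in[0,u_i]. \tag{4}
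$$

(a) The claim holds for $m=1$. Suppose it holds for $m$, so that $k^*\in\mathcal C_i$ throughout phase $m$. At an elimination step $u_i\le\gamma_m$. By (4), each difference $z_{i,k}-z_{i,k'}$ is then within $(1+2\varepsilon)\gamma_m\le2\gamma_m$ of $\mu_k-\mu_{k'}$. Hence $k^*$ survives, and every survivor has $\Delta_k\le4\gamma_m=8\gamma_{m+1}$. Every phase-$(m+1)$ active set is produced in this way or copied from one that was.

(b) Drop the index $i$. By (2), $z_{k^*}\le c+u\psi_{k^*}$ and $\langle\psi,z\rangle=c+u\|\psi\|_2^2$. Also $o_{k^*}-\langle\psi,o\rangle\le u(1-\psi_{k^*})$. Since $u>\gamma_m$, (4) gives

$$
\mu_{k^*}-\langle\psi,\mu\rangle\le u(1-\|\psi\|_2^2)+2\varepsilon u\le\Big(1-\frac1K+2\varepsilon\Big)u .
$$

The claim follows because $1-1/K\ge1/2$. ∎

### Proof of Lemma 5.2

We treat QSE first. The state of an agent in round $t$ means its state at the start of that round. Let $U_m(t)$ be the set of agents in phases below $m$. This set can only shrink as $t$ grows. Put

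$$
K_m=|\{k:\Delta_k\le8\gamma_m\}|,\qquad q_m=\min\{1,16N\gamma_m\}.
$$

The sequence $q_m$ is nonincreasing, and $\sum_{m\ge1}q_m\le\log_2N+6$.

**Step 1: classifying rounds.** Fix $m$. Call round $t$ *early* for $m$ if $|U_m(t)|\ge16\gamma_mN$. Divide the other rounds into *epochs*, the maximal intervals on which $\lfloor|U_m(t)|/(\varepsilon\gamma_mN)\rfloor$ is constant. There are at most $17/\varepsilon$ epochs.

The first $n_mK_m$ rounds of an epoch, or all of it if it is shorter, are *warm-up* rounds for $m$. The rest are *steady* for $m$. If $t$ lies in an epoch that starts at $t_0$, then

$$
|U_m(t_0)|-|U_m(t)|\le\varepsilon\gamma_mN. \tag{5}
$$

**Step 2: defining the weights.** Fix $t$. If $t$ is steady for $m$, draw labels $\ell^m$ from Lemma A.2, applied to flooding from the first steady round of the current epoch. Otherwise set $\ell^m_v=0$ for all $v$. Independently, draw $\zeta$ uniformly from $[0,1]$.

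An agent $v$ in phase $m$ receives the *mark* $(m,\ell^m_v)$ if $\zeta\le q_m$, and a common blank mark otherwise. Let $y_e(t)$ be the $\Pr'$-probability that the endpoints of $e$ have different marks. It is determined by the history before round $t$. Explicitly,

$$
y_{vw}(t)=\begin{cases}q_m&\text{if the phases of }v,w\text{ differ and the smaller is }m,\\ q_m\Pr'(\ell^m_v\ne\ell^m_w)&\text{if both phases equal }m.\end{cases}
$$

**Step 3: proof of (a).** When an edge of the first kind is active, its lower endpoint leaves phase $m$. Each agent leaves phase $m$ at most once and meets at most one edge of each matching. These edges therefore contribute at most $q_mN$.

Edges of the second kind have zero weight outside steady rounds. By Lemma A.2(b), their contribution telescopes to at most $q_mN\log_2N$ per epoch. Summing over epochs and over $m$ gives the bound $B$. This step does not use $E$.

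**Step 4: sampling and warm-up rounds.** From now on, assume $E$. Let $r_i(t)=\Delta_{A_i(t)}$ if agent $i$ samples in round $t$, and $r_i(t)=\sum_k\psi_{i,k}\Delta_k$ if it waits.

The credits sum to one just before each subtraction, so the largest is positive and no credit ever falls to $-1$. The number of waiting pulls of an arm thus exceeds its total $\psi_i$-mass by less than one. Hence

$$
\mathrm{Reg}_{i,T}\le K+\sum_{t\le T}r_i(t).
$$

By Lemma 5.1(a), an agent in phase $m$ has $r_i(t)\le8\gamma_m$, and $r_i(t)=0$ if $8\gamma_m<\Delta_{\min}$. It samples for at most $n_mK_m$ rounds in that phase. So at most $18n_mK_m/\varepsilon$ of its rounds in phase $m$ are sampling rounds or warm-up rounds for $m$.

Write $\bar\Delta_k=\max\{\Delta_k,\Delta_{\min}\}$. Since $\gamma_mn_m\le2\varepsilon^{-2}\big(2^mL/N+(m+2)2^{-m}\big)$, these rounds contribute at most

$$
\frac{144}\varepsilon\sum_k\ \sum_{m:\,2^m\le8/\bar\Delta_k}\gamma_mn_m\le\frac{288}{\varepsilon^3}\Big(\frac{16HL}N+4K\Big). \tag{6}
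$$

**Step 5: the remaining rounds.** Suppose agent $i$ is waiting in phase $m$, and $t$ is early or steady for $m$. Let $V_i$ be the set of agents with the same mark as $i$. We claim that

$$
r_i(t)\le\beta\,\mathbb E'\Big[1-\frac{|V_i|}N\Big]. \tag{7}
$$

Note that when $\zeta\le q_m$, the set $V_i$ contains only agents in phase $m$.

*Early rounds.* When $\zeta\le q_m$, the set $V_i$ avoids $U_m(t)$, which has at least $\max\{16\gamma_mN,1\}$ elements. The expectation in (7) is therefore at least $q_m\max\{16\gamma_m,1/N\}\ge16\gamma_m$. Since $\beta\ge1/2$ and $r_i(t)\le8\gamma_m$, (7) holds.

*Steady rounds.* Let the epoch start at $t_0$. Put $t_1=t_0+n_mK_m$ and $U=U_m(t_0)$, and consider flooding from $t_1$.

For $j\notin U$, say that an agent *covers* $j$ if it is in a phase above $m$, or is in phase $m$ and stores $j$'s report. In round $t_1$, agent $j$ covers itself, because it has either left phase $m$ or had time to finish sampling. Covering is never lost, and it passes across every active edge. So every $v$ with $j\in R_v(t)$ covers $j$. Consequently,

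$$
R_i(t)\subseteq J_i\cup U,\qquad\text{and}\qquad R_v(t)\subseteq U\ \text{ for all }v\in U_m(t).
$$

Given $\zeta\le q_m$, each $v\in V_i$ lies outside $U_m(t)$ and has $\ell_v^m=\ell_i^m\in J_i\cup U$. By Lemma A.2(a), the expected number of agents with a label in $J_i\cup U$ is $|J_i\cup U|$. All agents of $U_m(t)$ are always among them. Using (5),

$$
\mathbb E'\big[\,|V_i|\ \big|\ \zeta\le q_m\big]\le|J_i\cup U|-|U_m(t)|\le|J_i|+\varepsilon\gamma_mN. \tag{8}
$$

Since $u_i>\gamma_m$, the expectation in (7) is at least $q_m(1-\varepsilon)u_i$. The right side of (7) is thus at least $(1+4\varepsilon)(1-1/K)q_mu_i$.

If $q_m=1$, Lemma 5.1(b) gives (7). Otherwise $q_mu_i\ge16\gamma_m$, because $u_i\ge1/N$, and (7) follows from $r_i(t)\le8\gamma_m$.

**Step 6: passing to cuts.** Let $X$ be the number of edges whose endpoints have different marks, so that $\mathbb E'X=\sum_ey_e(t)$. By the definitions of $\sigma_i$ and $\sigma$,

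$$
1-\frac{|V_i|}N\le\frac{|\partial V_i|}{\sigma_i}\le\frac X{\sigma_i},\qquad
\sum_i\Big(1-\frac{|V_i|}N\Big)=\sum_V\frac{|V|(N-|V|)}N\le\sum_V\frac{|\partial V|}\sigma=\frac{2X}\sigma .
$$

Here $V$ ranges over the classes of agents with equal marks. Taking $\mathbb E'$, summing over $t$, and using (6) and (7) proves (b).

**Step 7: Short-QSE.** In steady rounds, give an agent $v$ in phase $m$ the deterministic label $\ell^m_v=J_v$. Every agent in phase $m$ that lies outside $U$ stores its own report. So when $\zeta\le q_m$, we have $V_i\subseteq J_i\cup(U\setminus U_m(t))$. This gives $|V_i|\le|J_i|+\varepsilon\gamma_mN$, as in (8), and the rest of the proof of (b) is unchanged.

For (a), fix an edge and a phase $m$. The edge is active at most once while its endpoints have different phases with minimum $m$.

Now suppose both endpoints are in phase $m$ and the weight is positive. Then one endpoint stores a report that the other lacks. It has not sent that report over this edge, since the receiver would have stored it. An activation therefore carries some phase-$m$ report in that direction for the first time, which can happen at most $2N$ times.

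The edge thus contributes at most $(2N+1)q_m$ for phase $m$. Summing over edges and phases gives $B'$. ∎

### Proofs of Theorem 5.3 and Corollary 5.4

Apply Lemma A.3 to the weights of Lemma 5.2, using $B$ for QSE and $B'$ for Short-QSE. For $\varepsilon\le1/8$ we have $(1+4\varepsilon)/(1-\varepsilon)^2\le1+8\varepsilon$. Together with $\alpha\ge p$, this gives $\beta Y\le\Lambda(x)$ with probability at least $1-e^{-x}$. Intersecting with $E$ proves the theorem.

For the corollary, integrating the tail bound gives $\mathbb E[\beta Y]\le\Lambda(1)$. The complement of $E$ contributes at most $NT\delta=1$. ∎

### Proof of Theorem 5.6

Fix $S$, and put $\omega=|S|/N$ and $\tau=\lceil x/(\alpha|\partial S|)\rceil\le T$. In a cut instance, the arm labelled $(k_1,k_2)$ has gap

$$
\omega\,\mathbb I\{k_1\ne k_1^\circ\}+(1-\omega)\,\mathbb I\{k_2\ne k_2^\circ\}.
$$

Run all $ab$ instances with the same links and the same random seed. Let $O$ be the event that no edge of $\partial S$ is active in rounds $1,\dots,\tau-1$. Then

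$$
\Pr(O)=e^{-\alpha|\partial S|(\tau-1)}>e^{-x}=ab\delta .
$$

Fix an outcome in $O$. By induction on the round, the first $\tau$ actions of agents in $S$ do not depend on $k_2^\circ$, and those of agents outside $S$ do not depend on $k_1^\circ$. Averaged over the $ab$ instances, each agent in $S$ therefore has regret at least $\tau(1-\omega)(1-1/b)$. Each other agent has average regret at least $\tau\omega(1-1/a)$.

For (a), let $S\ni i$ attain $\sigma_i$. Then $\tau(1-\omega)\ge x/(\alpha\sigma_i)$.

For (b), let $S$ attain $\sigma$, with $|S|\le N/2$. The average global regret is at least

$$
\tau N\omega(1-\omega)\Big(2-\frac1a-\frac1b\Big)\ge\Big(2-\frac1a-\frac1b\Big)\frac x{\alpha\sigma}.
$$

If $a=1$, the positive gaps are at least $1-\omega\ge1/2$.

In both cases, for every outcome in $O$, at least one of the $ab$ instances reaches the stated value. By a union bound, some fixed instance reaches it with probability at least $\Pr(O)/(ab)>\delta$. ∎

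### Proof of Proposition 5.7

Call the two sets $S_1$ and $S_2$, and choose $k^\circ\in[K]$ uniformly. Agents in $S_2$ receive reward $\mathbb I\{k=k^\circ\}$, and all others receive zero. Every positive gap is at least $1/4$.

Fix $i\in S_1$. With the links and seed fixed, its first $\tau$ actions can depend on $k^\circ$ only if some walk of $D$ edges ending at $i$ is active in strictly increasing rounds before $\tau$. This has probability at most

$$
d^D\binom{\tau-1}Dp^D\le\Big(\frac{e\,dp(\tau-1)}D\Big)^D\le\frac12 .
$$

Let $Z$ be the global regret in the first $\tau$ rounds. Then

$$
\mathbb EZ\ge\frac N4\cdot\tau\cdot\frac12\cdot\Big(1-\frac1K\Big)\cdot\frac14\ge\frac{N\tau}{64}.
$$

The same inequality holds for some fixed $k^\circ$. Since $Z\le N\tau$, it follows that $\Pr(Z\ge N\tau/128)\ge1/128$. ∎

### Proof of Corollary 5.8

Theorem 5.3 with $\delta=1/(2T)$ and $x=\log(2T)$ gives

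$$
\kappa\le\frac{Ch}{\varepsilon^3}+(1+8\varepsilon)\frac{2-2/K}{\alpha\sigma},\qquad
\kappa_i\le\frac{Ch}{\varepsilon^3N}+(1+8\varepsilon)\frac{1-1/K}{\alpha\sigma_i}. \tag{9}
$$

Theorem 5.6(b) with $(a,b)=(1,K)$ uses instances with $H\le2K$. It gives $\kappa\ge(1-1/K)/(\alpha\sigma)$.

To show $\kappa=\Omega(h)$, we use the usual two-point argument. Let $\Delta=4/h\le1/2$. In instance $\nu_1$, arms $1$ and $2$ are Bernoulli with means $(1+\Delta)/2$ and $(1-\Delta)/2$ for every agent, and the other arms pay zero. Instance $\nu_2$ swaps the first two arms. Both have $H\le2/\Delta+2K\le h$.

For large $T$, consider the $n=N\tau$ pulls made in the first $\tau=\lfloor\log(T/8)/(4N\Delta^2)\rfloor$ rounds. The Kullback–Leibler divergence between the two laws of this history is at most $n\Delta\log\frac{1+\Delta}{1-\Delta}\le4n\Delta^2$. Let $F$ be the event that at most half of these pulls use arm $1$. The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) gives

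$$
{\Pr}_{\nu_1}(F)+{\Pr}_{\nu_2}(F^c)\ge\tfrac12e^{-4n\Delta^2}\ge4/T .
$$

So one of the two instances has $Q_{1/T}(\mathrm{Reg}_T)\ge n\Delta/2$, and $\kappa\ge1/(8\Delta)=h/32$.

For the limits, multiply (9) by $p$, let $p\to0$, and then let $\varepsilon\to0$. The lower bounds follow from Theorem 5.6 with $(a,b)=(1,K)$ and, when $K\ge4$, with $a=b=\lfloor\sqrt K\rfloor$. ∎

### Proof of Corollary 5.9

The complete graph has $\sigma=N$, and the cycle has $\sigma=\Theta(1/N)$. A bounded-degree expander has $\sigma=\Theta(1)$, since $\lambda\le\sigma\le2d$. In the grid, every set with $|S|\le N/2$ has $|\partial S|\ge\min\{2\sqrt{|S|},\sqrt N\}$ (Bollobás and Leader, 1991). Together with a cut between two middle columns, this gives $\sigma=\Theta(N^{-1/2})$. Finally, $\alpha=\Theta(p)$ for $p\le1/2$.

The upper bound is Theorem 5.3 with $\varepsilon=1/8$, confidence parameter $\delta/2$ and $x=\log(2/\delta)$.

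Theorem 5.6(b) with $(a,b)=(1,2)$ gives the lower bound $\Omega(F_1\log(1/\delta))$. Proposition 5.7 gives $\Omega(F_0)$, using any two disjoint sets of size $\lceil N/4\rceil$ in the first two graphs, opposite strips in the grid, and opposite arcs in the cycle. The larger of these two lower bounds is at least half their sum. ∎
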